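# Mutual Information Estimation with Non-Product Data-Dependent Partitions: Optimal Conditions for Strong Consistency and Applications

Claude

*Autonomous unpublished manuscript*

***Abstract*— This work determines how complex a data-dependent partition scheme may be if its histogram-based mutual information estimate is to be guaranteed consistent. Suppose that the partitions available at sample size $n$ have at most $M_n$ cells and growth function $\Delta_n^*$. If $M_n=o(n)$ and $\log\Delta_n^*=o(n\log\log M_n/\log M_n)$, the estimation error vanishes almost surely, uniformly over these partitions, whenever the mutual information is finite. With shrinking cells, the estimate is strongly consistent for every distribution, including those with no density or with infinite mutual information. Neither condition can be relaxed. In particular, the Lugosi–Nobel conditions for $L_1$-consistent density estimation do not suffice for mutual information. For Gessaman's partition with $l_n$ points per cell, the conditions $l_n\to\infty$ and $l_n/n\to0$ are shown to be necessary and sufficient.**

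***Index Terms*— Mutual information, data-dependent partitions, universal strong consistency, growth function, exchangeability, statistically equivalent blocks, tree-structured partitions.**

## I. Introduction

Mutual information (MI) is the divergence between the joint distribution of two random vectors and the product of their marginals. In learning problems it has to be estimated from independent and identically distributed (i.i.d.) data. A standard method is to quantize the space and evaluate the divergence between the two empirical distributions. Letting the data choose the quantizer improves the approximation, but it also lets the estimate mistake accidents of the sample for dependence. The basic question is how much of this freedom is compatible with consistency.

For density estimation, the reference result is due to Lugosi and Nobel [1]. Let $M_n$ bound the number of cells, and let $\Delta_n^*$ be the growth function of the partitions that a scheme can produce from $n$ points. If the cells shrink, $M_n=o(n)$ and $\log\Delta^*_n=o(n)$, then the histogram is strongly $L_1$-consistent.

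For MI, conditions of comparable strength are known for deterministic uniform grids; see [2] and the account in [3, Sec. II]. Data-dependent product grids in the plane are treated in [4], [5], and two-sample divergence estimation in [6]. Non-product partitions were proposed by Darbellay and Vajda [7].

The general consistency theorem for non-product partitions, and the closest work to this one, is due to Silva and Narayanan [8, Theorem 3]. Besides a density and shrinking cells, it requires, for some $\tau\in(0,1)$, that

- $M_n$ and $\log\Delta_n^*$ be $o(n^\tau)$;
- the logarithms of the shatter coefficients of the projected cells be $o(n^\tau)$;
- every cell contain at least of the order of $n^{(1+\tau)/2}$ sample points.

Together these conditions force $M_n=o(n^{1/3})$. The later results on regularized trees [9], [10] keep the restriction to more than $n^{2/3}$ points per cell.

Three questions were left open in [8, Sec. VII]. The first is to find optimal conditions. The second is whether the $L_1$ conditions suffice for Gessaman's partition. The third, which goes back to Györfi and van der Meulen [11], is whether information functionals always need more than $L_1$ consistency does.

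### A. Contribution and Organization

We replace the three requirements above by

$$M_n=o(n),\qquad \log\Delta_n^*=o\!\left(\frac{n\log\log M_n}{\log M_n}\right), \tag{1}$$

and we remove every assumption on the distribution (Theorem 2). We also show that (1) describes exactly the region in which bounds on these two quantities guarantee consistency (Theorem 3). Thus MI estimation does require more than the Lugosi–Nobel conditions, and the price is the factor $\log\log M_n/\log M_n$. Particular schemes may avoid this price, and Gessaman's partition does (Theorem 4).

The proof uses several known devices:

- double sampling [12];
- packing by random sampling [13];
- conditioning an exchangeable vector to make it nearly independent [14], [15];
- the cycle expansion of a second moment, as used for the broken sample problem [16], [17].

The new steps are Propositions 1 and 2. They combine these devices to bound the contribution of cells with a large empirical likelihood ratio, without estimating the probability of any individual cell.

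Section II collects preliminaries and Section III defines the estimate. Section IV gives the consistency theorem and its converse. Section V treats specific schemes and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

Logarithms are natural, and partitions are finite and Borel. As usual in Vapnik–Chervonenkis theory, suprema and events defined through a class of sets are assumed measurable.

### A. Combinatorial Notions

Let $\mathcal A$ be a collection of partitions of $\mathbb R^d$, and put $\mathcal M(\mathcal A)=\sup_{\pi\in\mathcal A}|\pi|$. The *trace* of $\pi$ on $(z_1,\dots,z_n)$ is the relation on $\{1,\dots,n\}$ given by "$z_i$ and $z_j$ lie in the same cell". The *growth function* $\Delta_n^*(\mathcal A)$ is the largest number of distinct traces of members of $\mathcal A$ on $n$ points. It is nondecreasing in $n$. We write $\mathcal U(\mathcal A)$ for the class of sets that are unions of cells of a single $\pi\in\mathcal A$.

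We use the elementary bound

$$\sum_{j\le xn}\binom nj\le (e/x)^{xn}\le e^{2n\sqrt x},\qquad 0<x\le1. \tag{2}$$

### B. Concentration and Divergence Inequalities

**LEMMA 1** (Lugosi and Nobel [1]): If $R_n$ is the empirical measure of $n$ i.i.d. points with law $R$, then for every $t>0$,

$$\mathbb P\Big(\sup_{\pi\in\mathcal A}\sum_{C\in\pi}|R_n(C)-R(C)|>t\Big)\le4\Delta_{2n}^*(\mathcal A)\,2^{\mathcal M(\mathcal A)}e^{-nt^2/32}.$$

McDiarmid's inequality [18] concerns a function of $n$ independent variables that changes by at most $c$ when one variable is changed. Such a function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nc^2))$.

Let $D(\nu\|\mu)$ denote the Kullback–Leibler divergence. We use Pinsker's inequality $D(\nu\|\mu)\ge\frac12\|\nu-\mu\|_1^2$ and two consequences of data processing:

$$D(\nu\|\mu)\ge\nu(E)\log\frac1{\mu(E)}-\log2,\qquad D(\nu\|\mu)\ge\nu(E)\Big(\log\frac{\nu(E)}{\mu(E)}-1\Big). \tag{3}$$

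Data processing also shows that $\nu(E)=1$ implies $\mu(E)\ge e^{-D(\nu\|\mu)}$.

### C. Data-Dependent Partitions

A *partition scheme* assigns a partition $\pi_n(z_1^n)$ to every $n$ and every $z_1^n\in\mathbb R^{dn}$. Its range at sample size $n$ is $\mathcal A_n=\{\pi_n(z_1^n):z_1^n\in\mathbb R^{dn}\}$. We write $\pi_n$ for the partition built from the data, and $\pi_n[z]$ for its cell containing $z$.

## III. The Mutual Information Estimate

Let $Z_i=(X_i,Y_i)$ be i.i.d. with an arbitrary law $P$ on $\mathbb R^p\times\mathbb R^q$, where $p,q\ge1$ and $d=p+q$. Put $Q=P_X\times P_Y$, so that $I(X;Y)=D(P\|Q)\in[0,\infty]$. The empirical versions of $P$ and $Q$ are

$$P_n=\frac1n\sum_{i}\delta_{Z_i},\qquad Q_n=P_{X,n}\times P_{Y,n}=\frac1{n^2}\sum_{i,j}\delta_{(X_i,Y_j)}.$$

As in [7], [8], we consider partitions with *product cells* $C=A\times B$, where $A\subset\mathbb R^p$ and $B\subset\mathbb R^q$ are arbitrary Borel sets. The partition itself need not be a product. Define

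$$I(\pi)=\sum_{C\in\pi}P(C)\log\frac{P(C)}{Q(C)},\qquad \hat I_n(\pi)=\sum_{C\in\pi}P_n(C)\log\frac{P_n(C)}{Q_n(C)}.$$

The estimate is $\hat I_n(\pi_n)$. A product cell satisfies

$$Q_n(C)\ge P_n(C)^2, \tag{4}$$

and therefore $\hat I_n(\pi)\le\log|\pi|$.

The Lugosi–Nobel conditions control both empirical measures in $L_1$. Put

$$V_n(\pi)=\sum_{C\in\pi}\big(|P_n(C)-P(C)|+|Q_n(C)-Q(C)|\big).$$

**LEMMA 2:** If $\mathcal M(\mathcal A_n)=o(n)$ and $\log\Delta_n^*(\mathcal A_n)=o(n)$, then $\sup_{\pi\in\mathcal A_n}V_n(\pi)\to0$ almost surely (a.s.).

*Proof:* Let $h=\lfloor n/2\rfloor$. By Lemma 1, $\mathbb E\sup_{\pi\in\mathcal A_n}\sum_C|R_h(C)-R(C)|\to0$ for every law $R$. The measure $P_n$ is an average of measures of the form $R_h$ with $R=P$.

The measure $\frac1{n(n-1)}\sum_{i\ne j}\delta_{(X_i,Y_j)}$ is within $L_1$ distance $2/n$ of $Q_n$. It is the average, over permutations $\sigma$, of the empirical measures of the points $(X_{\sigma(2i-1)},Y_{\sigma(2i)})$, $i\le h$, which are i.i.d. with law $Q$. This is Hoeffding's representation of a U-statistic.

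Convexity now gives $\mathbb E\sup_\pi V_n(\pi)\to0$. Changing one $Z_i$ changes the supremum by at most $6/n$, so McDiarmid's inequality and the Borel–Cantelli lemma finish the proof. □

## IV. Strong Consistency

The error is the sum of the approximation error $I(\pi_n)-I(X;Y)$ and the estimation error $\hat I_n(\pi_n)-I(\pi_n)$.

### A. Controlling the Approximation Error

Let $S$ be the support of $Q$, so that $P(S)=Q(S)=1$. The *shrinking cell condition* is

$$P\big(\{z:\operatorname{diam}(\pi_n[z]\cap S)>\delta\}\big)\to0\quad\text{a.s., for every }\delta>0. \tag{5}$$

The next statement extends [8, Theorem 2] to arbitrary distributions.

**THEOREM 1:** Under (5), $I(\pi_n)\to I(X;Y)$ a.s. If also $V_n(\pi_n)\to0$ a.s., then $\liminf_n\hat I_n(\pi_n)\ge I(X;Y)$ a.s.

(See Appendix I.)

### B. The Result

**THEOREM 2:** Consider a partition scheme with product cells. Let $M_n\ge16$ and $G_n\ge0$ satisfy

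$$\mathcal M(\mathcal A_n)\le M_n,\qquad\log\Delta_n^*(\mathcal A_n)\le G_n, \tag{6}$$

and suppose that

- **c.1:** $\displaystyle\lim_{n\to\infty}M_n/n=0$;
- **c.2:** $\displaystyle\lim_{n\to\infty}\frac{G_n}{n}\cdot\frac{\log M_n}{\log\log M_n}=0$.

Then the following hold.

(i) For every $P$ with $I(X;Y)<\infty$,

$$\sup_{\pi\in\mathcal A_n}|\hat I_n(\pi)-I(\pi)|\to0\quad\text{a.s.}$$

In particular, for such $P$ the estimate is strongly consistent if and only if $I(\pi_n)\to I(X;Y)$ a.s.

(ii) For every $P$ for which (5) holds, $\hat I_n(\pi_n)\to I(X;Y)$ a.s., whether $I(X;Y)$ is finite or infinite.

(See Appendix IV.)

*Remark 1:* The function $\log\log M/\log M$ decreases for $M\ge16$. Hence $M_n=o(n)$ and $G_n=o(n\log\log n/\log n)$ always suffice. In particular, Theorem 2 contains [8, Theorem 3], and shows that its assumptions on the density, the projected cells and the minimum cell count can all be dropped.

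Lemma 2 handles the cells on which $P_n(C)/Q_n(C)$ is bounded. The difficulty is that a fraction $1/\log M_n$ of the sample is negligible in $L_1$, yet can contribute a constant to $\hat I_n$. The following quantity measures whether a class can place such a fraction inside a very small set.

**Definition 1:** For a class of sets $\mathcal U$, the *capture probability* is

$$c_m(\mathcal U,\eta)=\sup_\mu\ \mu^m\big\{(z_1,\dots,z_m):\ z_1,\dots,z_m\in U\text{ for some }U\in\mathcal U\text{ with }\mu(U)\le\eta\big\}.$$

The supremum is over finitely supported probability measures, and $\mu^m$ is the $m$-fold product of $\mu$. We also put $\eta(\varepsilon)=\exp(-1/(2\sqrt\varepsilon))$.

**PROPOSITION 1:** Let $c_*=10^{-5}$. There is an absolute constant $\varepsilon_0\in(0,10^{-6}]$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$, $c_*\varepsilon n\ge1$, $\mathcal M(\mathcal A)\le n/4$ and

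$$\log\Delta_n^*(\mathcal A)\le c_*\,n\varepsilon\log(1/\varepsilon).$$

Then, for $m=\lceil\varepsilon n\rceil$,

$$c_m(\mathcal U(\mathcal A),\eta(\varepsilon))\le\varepsilon^{3m}.$$

(See Appendix II.) The factor $\log(1/\varepsilon)$ is the origin of the iterated logarithm in c.2. The next result turns a capture bound into a statement about $P_n$ and $Q_n$, even though both are computed from the same dependent pairs.

**PROPOSITION 2:** Let $P\ll Q$ and $f=dP/dQ$. Suppose that $0<u\le2\log n$ and

$$u^{-2}+P(f>e^{u/8})\le\varepsilon\le10^{-6},$$

and let $m=\lceil\varepsilon n\rceil$. If $c_m(\mathcal U,\eta(\varepsilon))\le\varepsilon^{3m}$, then

$$\mathbb P\big(\exists\,U\in\mathcal U:\ Q_n(U)\le e^{-u},\ P_n(U)\ge4m/n\big)\le3e^{-\sqrt n/2}.$$

(See Appendix III.)

### C. Optimality of the Conditions

**THEOREM 3:** Let $M_n\ge16$ and $G_n\ge0$ be any sequences with $M_n\to\infty$ for which c.1 or c.2 fails. Then there is a scheme with product cells that satisfies (6), and satisfies (5) for every $P$, but whose estimate does not converge in probability to $I(X;Y)=0$ when $P$ is uniform on $[0,1]^d$.

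**COROLLARY 1:** For every $a\in(0,1)$ there is a scheme with product cells that satisfies the Lugosi–Nobel conditions, so that its density estimate is strongly $L_1$-consistent for every density, and that has the following property. When $P$ is uniform on $[0,1]^d$, almost surely every occupied cell eventually holds at least $n^{1-a}$ points, and yet $\hat I_n(\pi_n)\to\infty$.

(See Appendix V for both statements.)

## V. Applications

A *tree partition* is obtained from $\mathbb R^d$ by repeatedly cutting a cell into its intersections with $\{z(i)\le t\}$ and $\{z(i)>t\}$. Let $\mathcal B_L$ be the class of tree partitions with $L$ leaves. Empty leaves are allowed, so $\mathcal B_L$ includes the smaller trees.

A trace on $N$ points is determined by the shape of the tree, the coordinate of each cut, and the number of points in each leaf. Therefore

$$\Delta_N^*(\mathcal B_L)\le(4d)^L\binom{N+L}{L}\le(8edN/L)^L,\qquad L\le N. \tag{7}$$

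By Remark 1, Theorem 2 covers every tree scheme with $o(n/\log n)$ leaves, however the cuts are chosen. A constant lower bound on the number of points per leaf removes the logarithm.

**PROPOSITION 3:** Suppose that $\pi_n\in\mathcal B_{M_n}$ with $M_n=o(n)$. Suppose also that a.s., for all large $n$, every leaf holds at least $32d+16$ sample points. Then $\hat I_n(\pi_n)\to I(X;Y)$ a.s. whenever (5) holds.

(See Appendix IV.)

For the two schemes below, we assume that each coordinate of $Z$ has a continuous distribution function, so that there are no ties. A density is not needed. Both estimates depend only on coordinatewise ranks. Applying the marginal distribution functions preserves these ranks a.s. It also preserves the MI, because each coordinate is a.s. a function of its image. We may therefore assume that $S=[0,1]^d$, and we measure side lengths inside this cube.

### A. Statistically Equivalent Data-Dependent Partitions

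Let $1\le l_n\le n$ be integers and let $T=\lfloor(n/l_n)^{1/d}\rfloor$. Gessaman's partition [19] is built in $d$ stages. At stage $i$, a cell holding $N$ points is cut into $T$ slabs at order statistics of coordinate $i$. The first $T-1$ slabs hold $\lfloor N/T\rfloor$ points each, and the last holds the rest.

**THEOREM 4:** Gessaman's estimate is strongly consistent for every $P$ with continuous coordinate marginals if and only if

$$l_n\to\infty\quad\text{and}\quad l_n/n\to0.$$

If either condition fails, the estimate is not even consistent in probability for some $P$ with a density and finite MI.

*Proof:* Assume first that both conditions hold. After stage $i$, each cell holds at least $l_nT^{d-i}$ points. Thus $\pi_n$ is a tree partition with at most $n/l_n$ leaves, each holding at least $l_n$ points. By Proposition 3 it remains to check (5).

Consider a cell with $N$ points that is cut at stage $i$. Since $N\ge l_nT$, each of its slabs holds at most $N/T+T\le N(1/T+1/l_n)$ points. At most $1/\delta$ of these slabs have $i$th side longer than $\delta$. The final cells with some side longer than $\delta$ therefore have total $P_n$-mass at most $d\delta^{-1}(1/T+1/l_n)$, which tends to zero. By (7) and Lemma 2, their total $P$-mass tends to zero a.s. This proves (5).

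If $l_n/n\not\to0$, then $T\le T_0$ along a subsequence, for some $T_0$. Along it, $\hat I_n(\pi_n)\le d\log T_0$ by (4). Any nondegenerate Gaussian law with larger MI is a counterexample.

If $l_n\not\to\infty$, pass to a subsequence on which $l_n=l$ is constant. Then $T\to\infty$ and $n/T^d\to l$. Let $P$ be uniform on $[0,1]^d$, and put $\tilde Q=P_{X,n}\times P_Y$.

After stage $p$ the cells have the form $A\times\mathbb R^q$, and $P_{X,n}(A)\le1/T+T/n\to0$. Given the $X_i$, the $T^q$ sets $B$ that subdivide such a cell depend only on those $Y_i$ with $X_i\in A$. The other $Y_i$ are independent of these sets, so

$$\mathbb E\Big[\sum_B|P_{Y,n}(B)-P_Y(B)|\ \Big|\ X_1^n\Big]\le2P_{X,n}(A)+\sqrt{T^q/n}.$$

Multiplying by $P_{X,n}(A)$ and summing over $A$ gives $\mathbb E\sum_{C\in\pi_n}|Q_n(C)-\tilde Q(C)|\to0$.

After stage $d-1$ there are $(T-1)^{d-1}$ cells that were never in a last slab. For large $n$, the first $T-1$ slabs of each such cell hold exactly $\lfloor n/T^d\rfloor=l$ points. Group these slabs into disjoint consecutive pairs $(C_1,C_2)$. The total number of pairs is asymptotic to $n/(2l)$.

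The two widths in a pair are sums of $l$ uniform spacings. Their ratio is thus distributed as the ratio of two independent Gamma$(l)$ variables. Hence $\tilde Q(C_2)\ge2\tilde Q(C_1)$ with a probability $\kappa>0$ that depends only on $l$. On this event,

$$\Big|\frac ln-\tilde Q(C_1)\Big|+\Big|\frac ln-\tilde Q(C_2)\Big|\ge\Big(\frac ln-\tilde Q(C_1)\Big)+\frac12\Big(\tilde Q(C_2)-\frac ln\Big)\ge\frac l{2n}.$$

It follows that $\liminf\mathbb E\sum_C|P_n(C)-Q_n(C)|\ge\kappa/4$ along the subsequence. This sum is bounded by $2$, so it does not tend to zero in probability. By Pinsker's inequality, neither does $\hat I_n(\pi_n)$. □

*Remark 2:* These are the conditions known to give $L_1$ consistency of the corresponding density estimate [1], [20]. The range obtained in [8, Theorem 4] is $l_n$ of order $n^b$ with $2/3<b<1$.

### B. Tree-Structured Partition Schemes

The median tree cuts each cell at its sample median and cycles through the coordinates. A cut is made whenever both children would hold at least $k_n$ points.

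**THEOREM 5:** If $k_n\to\infty$ and $k_n/n\to0$, the median tree estimate is strongly consistent for every $P$ with continuous coordinate marginals.

*Proof:* There are at most $n/k_n$ leaves, so by Proposition 3 it suffices to check (5). We average side lengths, as in [21, Ch. 20].

Fix $h$. For large $n$ the tree is complete to depth $dh$, and each cell at that depth has $P_n$-mass $(1+o(1))2^{-dh}$. A level of cuts along coordinate $i$ preserves the sum of the $i$th side lengths, and any other level doubles it. At depth $dh$ this sum is therefore $2^{(d-1)h}$.

Hence the $P_n$-average of the $i$th side of a leaf is at most $(1+o(1))2^{-h}$. Since $h$ is arbitrary, Markov's inequality and Lemma 2 give (5). □

## VI. Discussion and Future Work

Theorems 2 and 3 determine which bounds on the cell count and the growth function guarantee consistent MI estimation. The geometry of $\mathbb R^d$ enters Theorem 2 only through the approximation error.

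The conditions are optimal as conditions on the pair $(M_n,G_n)$. They are not necessary for every individual scheme, as Section V shows, and a characterization of individual schemes remains open. We have not optimized the constants, and the smallest leaf size that would suffice in Proposition 3 is unknown. Rates of convergence require further assumptions, since no distribution-free rate exists even for discrete variables [22].

## Appendix I: Proof of Theorem 1

Data processing gives $I(\pi_n)\le I(X;Y)$. The Donsker–Varadhan formula [23, Lemma 1.4.3] states that $D(P\|Q)$ is the supremum of

$$\Lambda(g)=\int g\,dP-\log\int e^g\,dQ$$

over bounded continuous $g$. Bounded Lipschitz functions suffice, by bounded pointwise approximation.

Fix a bounded Lipschitz $g$. For $z\in S$, let $g_n(z)$ be the infimum of $g$ on $\pi_n[z]\cap S$. Then $g_n\le g$ on $S$, and (5) gives $\int g_n\,dP\to\int g\,dP$ a.s. Thus $\liminf_n\Lambda(g_n)\ge\Lambda(g)$ a.s.

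Since $g_n$ is constant on cells, the same formula on the finite set $\pi_n$ gives $I(\pi_n)\ge\Lambda(g_n)$ and

$$\hat I_n(\pi_n)\ge\int g_n\,dP_n-\log\int e^{g_n}dQ_n\ge\Lambda(g_n)-C_gV_n(\pi_n),$$

where $C_g$ depends only on $\sup|g|$. Letting $g$ run through a sequence with $\Lambda(g)\to I(X;Y)$ proves both claims. □

## Appendix II: Proof of Proposition 1

We first bound the capture probability of a shorter tuple. We then amplify this bound, using the fact that it holds for every measure.

### A. A Preliminary Capture Bound

**LEMMA 3:** Let $\mathcal M(\mathcal A)\le n/4$ and $\Delta=\Delta_n^*(\mathcal A)$. Suppose that $0<\theta\le1/38$, $1+\log\Delta\le\theta^2n$, $1\le s\le\theta n$ and $0<\eta\le\theta/3$. Then

$$c_s(\mathcal U(\mathcal A),\eta)\le3\Delta^2\exp\big(4n\sqrt{\eta/\theta}\big)\,(38\theta)^s.$$

The usual factor $2^{\mathcal M(\mathcal A)}$ is absent from this bound. This is what allows c.1 to be as weak as $M_n=o(n)$.

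*Proof:* Fix a finitely supported $\mu$. Restrict all partitions to its support and discard empty cells. For $\pi,\pi'\in\mathcal A$ and $B\in\pi'$, put

$$\delta_B=1-\sum_{C\in\pi}\mu(C\mid B)^2.$$

This is the probability that $\pi$ separates two independent points drawn from $\mu(\cdot\mid B)$.

*Step 1: a net.* We show that there is $\mathcal N\subset\mathcal A$ with $|\mathcal N|\le\Delta$ such that every $\pi\in\mathcal A$ has some $\pi'\in\mathcal N$ with

$$\sum_{B\in\pi'}\mu(B)\delta_B\le10\theta. \tag{8}$$

Draw a Poisson sample with intensity $(n/2)\mu$. Call two partitions *close* if their traces on this sample agree with probability at least $1/(2\Delta^2)$.

Suppose that $\Delta+1$ partitions were pairwise not close. Then some two of their traces would agree with probability less than $1/2$. The sample has more than $n$ points with probability at most $1/2$. Some sample of at most $n$ points would thus carry $\Delta+1$ distinct traces, which is impossible. A maximal family $\mathcal N$ of pairwise non-close partitions therefore has at most $\Delta$ members, and every $\pi$ is close to some $\pi'\in\mathcal N$.

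For such a pair and $B\in\pi'$, put $\lambda_B=n\mu(B)/2$. Color the cells of $\pi$ red or blue independently and uniformly at random. Let $\alpha$ and $\beta$ be the Poisson means of the red and blue parts of $B$. The expectation of $\alpha\beta$ is $\lambda_B^2\delta_B/4$, so we can fix a coloring, depending on $B$, with $\alpha\beta\ge\lambda_B^2\delta_B/4$.

The sample in $B$ is the superposition of $k=\lceil\lambda_B\rceil$ independent Poisson samples of equal intensity. Each of them contains both colors with probability $(1-e^{-\alpha/k})(1-e^{-\beta/k})\ge\alpha\beta/(4k^2)$. The probability that all sample points in $B$ lie in one cell of $\pi$ is therefore at most

$$\exp\Big(-\frac{\alpha\beta}{4k}\Big)\le\exp\Big(-\frac{\lambda_B^2\delta_B}{16(1+\lambda_B)}\Big).$$

Equality of the two traces requires this event for every $B$, and these events are independent. Closeness then gives

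$$\sum_B\frac{\lambda_B^2\delta_B}{1+\lambda_B}\le16\log(2\Delta^2)\le32\theta^2n.$$

Also $\sum_B\delta_B(1+\lambda_B)\le3n/4$. By the Cauchy–Schwarz inequality, $\sum_B\lambda_B\delta_B\le\sqrt{24}\,\theta n$, which implies (8).

*Step 2: double sampling with representatives.* Fix $\pi'\in\mathcal N$. Let $h=\lceil n/2\rceil$ and let $\xi_1,\dots,\xi_h$ be i.i.d. with law $\mu$. Let $E$ be the event that $\xi_1,\dots,\xi_s\in U$, where $\mu(U)\le\eta$ and $U$ is a union of cells of some $\pi\in\mathcal A$ satisfying (8).

Independently, draw a representative $z_B\sim\mu(\cdot\mid B)$ for each $B\in\pi'$. Call $B$ *light* if $\mu(B)<\theta/n$. For $\pi\in\mathcal A$ and $\mathcal H\subset\pi'$, let $\Phi(\pi,\mathcal H)$ be the set of points $z$ whose cell $B\in\pi'$ satisfies at least one of the following:

- $B$ is light;
- $B\in\mathcal H$;
- $\pi$ separates $z$ from $z_B$.

On $E$, choose a witness $(\pi,U)$ as a function of $\xi_1^s$. Let $\mathcal H$ consist of the cells $B$ that are not light and have $z_B\in U$. Because $U$ is a union of cells of $\pi$, we have $U\subset\Phi(\pi,\mathcal H)$. Conditionally on $\xi_1^s$,

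$$\mathbb E|\mathcal H|=\sum_{B\text{ not light}}\mu(U\mid B)\le\frac{n\eta}\theta,\qquad\mathbb E\,\mu(\Phi(\pi,\mathcal H))\le\frac\theta4+\eta+10\theta\le12\theta.$$

By Markov's inequality, with conditional probability at least $1/3$, both $|\mathcal H|\le3n\eta/\theta$ and at most $36\theta h$ of the points $\xi_{s+1},\dots,\xi_h$ lie in $\Phi(\pi,\mathcal H)$.

Since $s\le2\theta h$, it follows that $\mathbb P(E)\le3\mathbb P(F)$. Here $F$ is the event that, for some $\pi\in\mathcal A$ and some $\mathcal H\subset\pi'$ with $|\mathcal H|\le3n\eta/\theta$, the index set

$$\{i\le h:\xi_i\in\Phi(\pi,\mathcal H)\}$$

contains $\{1,\dots,s\}$ and has at most $38\theta h$ elements.

This index set is determined by $\mathcal H$ and by the trace of $\pi$ on the points $\xi_i$ and $z_B$. There are at most $h+n/4\le n$ such points. By (2), the number of possible index sets is at most $\Delta\exp(4n\sqrt{\eta/\theta})$.

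Now permute the $\xi_i$ uniformly at random, which preserves their law. A fixed set of at most $38\theta h$ indices contains a uniform $s$-subset with probability at most $(38\theta)^s$. Hence

$$\mathbb P(F)\le\Delta\exp\big(4n\sqrt{\eta/\theta}\big)(38\theta)^s.$$

Summing over $\pi'\in\mathcal N$ proves the lemma. □

### B. Amplification by Conditioning

Write $\ell=\log(1/\varepsilon)$, $\eta=\eta(\varepsilon)$, $\theta=\varepsilon^{1/3}$ and $\mathcal U=\mathcal U(\mathcal A)$. Choose $\varepsilon_0\le10^{-6}$ so small that, for all $\varepsilon\le\varepsilon_0$,

$$\begin{gathered}4\sqrt\varepsilon\,(18\ell+1)\le\theta\le\tfrac1{38},\qquad2c_*\varepsilon\ell\le\theta^2,\qquad2\sqrt\eta\le\theta/3,\\ 4\big(2\sqrt\eta/\theta\big)^{1/2}\le c_*\varepsilon\ell/2,\qquad304\,\varepsilon^{2/15}<1.\end{gathered} \tag{9}$$

Fix a finitely supported $\mu$. Let $\mathcal T_j$ be the set of $j$-tuples contained in some $U\in\mathcal U$ with $\mu(U)\le\eta$. Suppose, for a contradiction, that $\mu^m(\mathcal T_m)>\varepsilon^{3m}$.

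Let $(\xi_1,\dots,\xi_m)$ have the law $\mu^m$ conditioned on $\mathcal T_m$. This vector is exchangeable, and each of its $j$-subtuples lies in $\mathcal T_j$. Put

$$a_r=\mathbb E\,D\big(\operatorname{law}(\xi_{r+1}\mid\xi_1^r)\,\big\|\,\mu\big),\qquad0\le r<m.$$

The sequence $(a_r)$ is nonnegative, and it is nondecreasing by exchangeability and convexity. By the chain rule, $\sum_ra_r=-\log\mu^m(\mathcal T_m)<3m\ell$. Hence $a_r\le6\ell$ for $r\le m/2$.

Let $s=\lfloor m/1440\rfloor$. Since $\varepsilon n\ge10^5$, we have $\varepsilon n/2880\le s\le\varepsilon n$. Among the $360$ values $r=0,2s,\dots,718s$, there is one with $a_{r+2s}-a_r\le\ell/60$. Fix this $r$.

Let $\rho$ be the conditional law of $(\xi_{r+1},\dots,\xi_{r+2s})$ given $\xi_1^r$, and let $\nu$ be its common one-point marginal. From $D(\rho\|\mu^{2s})=D(\rho\|\nu^{2s})+2sD(\nu\|\mu)$ and the chain rule,

$$\mathbb E\,D(\rho\|\nu^{2s})=\sum_{j=0}^{2s-1}(a_{r+j}-a_r)\le\frac{s\ell}{30},\qquad\mathbb E\,D(\nu\|\mu)=a_r\le6\ell.$$

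By Markov's inequality, we can fix a value of $\xi_1^r$ for which $D(\rho\|\nu^{2s})\le s\ell/10$ and $D(\nu\|\mu)\le18\ell$. Since $\rho(\mathcal T_{2s})=1$,

$$\nu^{2s}(\mathcal T_{2s})\ge\varepsilon^{s/10}. \tag{10}$$

Let $O=\{z:\nu(z)>\eta^{-1/2}\mu(z)\}$. Then $\mu(O)\le\sqrt\eta$, so (3) and (9) give

$$\nu(O)\le4\sqrt\varepsilon\,(18\ell+1)\le\theta.$$

The measure $\nu(\cdot\mid O^c)$ gives mass at most $2\sqrt\eta$ to every set of $\mu$-measure at most $\eta$. Among any $2s$ points, at least $s$ lie in $O$ or at least $s$ lie outside it. Consequently

$$\nu^{2s}(\mathcal T_{2s})\le4^s\big(\theta^s+c_s(\mathcal U,2\sqrt\eta)\big). \tag{11}$$

Lemma 3 applies with $2\sqrt\eta$ in place of $\eta$, because of (9) and $1+\log\Delta\le2c_*\varepsilon\ell n\le\theta^2n$. Moreover $\log3\le c_*\varepsilon\ell n/2$. The factor preceding $(38\theta)^s$ in that lemma is therefore at most $\exp(3c_*\varepsilon\ell n)$. Since $\varepsilon n\le2880s$, this is at most $\varepsilon^{-s/10}$. Combining (10) and (11),

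$$\varepsilon^{s/10}\le2\cdot4^s\big(38\,\varepsilon^{1/3-1/10}\big)^s\le\big(304\,\varepsilon^{7/30}\big)^s.$$

This contradicts the last inequality in (9). □

## Appendix III: Proof of Proposition 2

Put $K=e^{u/8}$, $w=f\,\mathbb 1_{\{f\le K\}}$ and $\beta=P(f>K)\le\varepsilon$. The hypotheses give $u\ge\varepsilon^{-1/2}\ge1000$, and hence $n\ge e^{500}$. They also give

$$K\le n^{1/4},\qquad\frac n{10}\ge m\ge\frac n{4\log^2n}\ge\max\{2\sqrt n,\ K\log(en)\}. \tag{12}$$

### A. Reduction to a Bounded Likelihood Ratio

Let $J=\{i:f(Z_i)\le K\}$. We discard two unlikely events. First,

$$\mathbb P(n-|J|\ge3m)\le\binom n{3m}\beta^{3m}\le(e/3)^{3m}\le e^{-\sqrt n/2}.$$

Second, $\int w\,dQ_n$ has mean at most $1+K/n\le2$ and changes by at most $2K/n$ when one $Z_i$ is changed. Hence

$$\mathbb P\Big(\int w\,dQ_n>3\Big)\le e^{-n/(2K^2)}\le e^{-\sqrt n/2}.$$

Outside these two events, $N=|J|\ge n/2$. The product $Q_J$ of the empirical marginals of $(Z_i)_{i\in J}$ then satisfies $Q_J\le4Q_n$, so $\int w\,dQ_J\le12$. If the event in the proposition also occurs, some $U\in\mathcal U$ with $Q_J(U)\le4e^{-u}$ contains at least $m$ points of this subsample.

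Given $J$, the subsample is i.i.d. with law $wQ/(1-\beta)$. By a union bound over the choice of the $m$ points, the conditional probability of the situation just described is at most

$$\binom Nm(1-\beta)^{-N}\,\mathbb E_0\Big[\mathbb 1_E\prod_{i=1}^Nw(Z_i)\Big]. \tag{13}$$

Under $\mathbb E_0$ the points $Z_1,\dots,Z_N$ are i.i.d. with law $Q$, so all the $X_i$ and $Y_j$ are independent. The event $E$ is that $\int w\,dQ_N\le12$ and that $Z_1,\dots,Z_m$ lie in some $U\in\mathcal U$ with $Q_N(U)\le4e^{-u}$.

Permuting $Y_{m+1},\dots,Y_N$ changes neither $Q_N$ nor $E$. Put $k=N-m$ and

$$W=\prod_{i\le m}w(Z_i),\qquad L=\frac1{k!}\sum_\sigma\prod_{i>m}w(X_i,Y_{\sigma(i)}),$$

where $\sigma$ ranges over the permutations of $\{m+1,\dots,N\}$. The expectation in (13) equals $\mathbb E_0[\mathbb 1_EWL]$. The variables $W$ and $L$ are independent, and $\mathbb E_0W\le1$. The Cauchy–Schwarz inequality with weight $W$ therefore gives

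$$\mathbb E_0[\mathbb 1_EWL]\le\big(\mathbb E_0[\mathbb 1_EW]\big)^{1/2}\big(\mathbb E_0L^2\big)^{1/2}. \tag{14}$$

### B. The Second Moment

As in [16], [17], symmetry gives

$$\mathbb E_0L^2=\frac1{k!}\sum_\sigma\mathbb E_0\prod_{i>m}w(X_i,Y_i)\,w(X_i,Y_{\sigma(i)}).$$

Each expectation factors over the cycles of $\sigma$. The factors belonging to one cycle form a closed chain that alternates between $X$ and $Y$ variables. Bound one of these factors by $K$, and integrate the remaining open chain from one end. Each integration contributes at most $1$, because $\int w(x,y)P_X(dx)\le1$ and $\int w(x,y)P_Y(dy)\le1$ almost everywhere. By the generating function for the number of cycles and (12),

$$\mathbb E_0L^2\le\frac1{k!}\sum_\sigma K^{\operatorname{cyc}(\sigma)}=\prod_{j=1}^k\Big(1+\frac{K-1}j\Big)\le(en)^K\le e^m. \tag{15}$$

### C. Final Argument

Let $i_1,\dots,i_m$ be distinct indices, and likewise $j_1,\dots,j_m$. Under $\mathbb E_0$, the pair $\big(Q_N,(X_{i_t},Y_{j_t})_{t\le m}\big)$ has the same law as $(Q_N,Z_1^m)$. Since $m\le N/2$, there are at least $(N/2)^{2m}$ such choices of indices. Averaging over them, and then adding the terms with repeated indices, we get

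$$\mathbb E_0[\mathbb 1_EW]\le4^m\,\mathbb E_0\Big[\mathbb 1_{\{\int w\,dQ_N\le12\}}\,(wQ_N)^m(\mathcal T)\Big].$$

Here $\mathcal T$ is the set of $m$-tuples contained in some $U\in\mathcal U$ with $Q_N(U)\le4e^{-u}$.

Let $\mu$ be the probability measure proportional to $(1+w)Q_N$. It is finitely supported, and $wQ_N\le13\mu$ when $\int w\,dQ_N\le12$. Every $U$ in the definition of $\mathcal T$ satisfies

$$\mu(U)\le4(1+K)e^{-u}\le e^{-u/2}\le\eta(\varepsilon).$$

The capture hypothesis thus yields $\mathbb E_0[\mathbb 1_EW]\le52^m\varepsilon^{3m}$.

Finally, $\binom Nm\le(e/\varepsilon)^m$ and $(1-\beta)^{-N}\le e^{2m}$. By (14) and (15), the quantity (13) is at most

$$\big(e^{7/2}\sqrt{52\,\varepsilon}\big)^m\le2^{-m}\le e^{-\sqrt n/2}.$$

Adding the two discarded events completes the proof. □

## Appendix IV: Proofs of Theorem 2 and Proposition 3

In Parts A and B, assume that $I(X;Y)<\infty$. Let $f=dP/dQ$ and $\beta(u)=P(f>e^{u/8})$. Then $\int(\log f)_+\,dP<\infty$, and hence $\sum_{u\ge1}\beta(u)<\infty$. Below, $t$ and $u$ are positive integers.

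### A. Truncating the Likelihood Ratio

Let $\psi(a,b)=a\log(a/b)-a+b$ and

$$\psi_t(a,b)=\sup_{|v|\le t}\{av-b(e^v-1)\}.$$

The function $\psi_t$ is $e^t$-Lipschitz in each argument. It equals $\psi$ when $e^{-t}\le a/b\le e^t$. Evaluating it in the other two cases shows that

$$0\le\psi(a,b)-\psi_t(a,b)\le a\big(\log(a/b)-t\big)_++be^{-t}.$$

Both $I(\pi)$ and $\hat I_n(\pi)$ are sums of $\psi$ over the cells. The function $x\mapsto x(\log x-t)_+$ is convex, so Jensen's inequality bounds the corresponding sum for $(P,Q)$ by $\int(\log f-t)_+\,dP$. Therefore

$$|\hat I_n(\pi)-I(\pi)|\le e^tV_n(\pi)+\int(\log f-t)_+\,dP+2e^{-t}+R_n(\pi,t), \tag{16}$$

where

$$R_n(\pi,t)=\sum_{C\in\pi}P_n(C)\Big(\log\frac{P_n(C)}{Q_n(C)}-t\Big)_+.$$

Let $U_{\pi,u}$ be the union of the cells with $P_n(C)>e^uQ_n(C)$. Then $Q_n(U_{\pi,u})\le e^{-u}$ and $R_n(\pi,t)\le\sum_{u\ge t}P_n(U_{\pi,u})$. By (4), each of these cells has $P_n(C)<e^{-u}$. If $|\pi|\le M_n$ and $u>2\log M_n$, it follows that $P_n(U_{\pi,u})\le e^{-u/2}$. Hence

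$$R_n(\pi,t)\le3e^{-t/2}+\sum_{t\le u\le2\log M_n}P_n(U_{\pi,u}). \tag{17}$$

### B. Proof of Theorem 2(i)

Define

$$\gamma_n=\frac{G_n\log M_n}{c_*\,n\log\log M_n},\qquad\varepsilon_n(u)=u^{-2}+\beta(u)+\frac{\gamma_n}{\log M_n}.$$

By c.2, $\gamma_n\to0$. Fix $t$ so large that $t^{-2}+\beta(t)\le\varepsilon_0/2$. For all large $n$ and all $t\le u\le2\log M_n$, the number $\varepsilon=\varepsilon_n(u)$ satisfies $\varepsilon\le\varepsilon_0$ and $c_*\varepsilon n\ge1$. Also $M_n\le n/4$ and $\gamma_n\le1$ for large $n$. Since $x\log(1/x)$ increases on $[0,1/e]$,

$$c_*n\,\varepsilon\log(1/\varepsilon)\ge c_*n\,\frac{\gamma_n}{\log M_n}\log\log M_n=G_n.$$

Thus Proposition 1 applies to $\mathcal A_n$, and Proposition 2 applies to $\mathcal U(\mathcal A_n)$.

There are at most $2\log n$ values of $u$, and $\sum_n(\log n)e^{-\sqrt n/2}<\infty$. By the Borel–Cantelli lemma, a.s. for all large $n$,

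$$P_n(U_{\pi,u})\le4\lceil n\varepsilon_n(u)\rceil/n\le8\varepsilon_n(u) \tag{18}$$

simultaneously for all $\pi\in\mathcal A_n$ and all $t\le u\le2\log M_n$. The terms $\gamma_n/\log M_n$ sum to at most $2\gamma_n$. So (17) gives

$$\limsup_n\sup_{\pi\in\mathcal A_n}R_n(\pi,t)\le3e^{-t/2}+8\sum_{u\ge t}\big(u^{-2}+\beta(u)\big)\quad\text{a.s.}$$

Condition c.2 implies $G_n=o(n)$, so Lemma 2 applies. Letting first $n\to\infty$ and then $t\to\infty$ in (16) proves (i). □

### C. Proof of Theorem 2(ii)

If $I(X;Y)<\infty$, combine (i) with the first claim of Theorem 1. If $I(X;Y)=\infty$, combine Lemma 2 with the second claim of Theorem 1. □

### D. Proof of Proposition 3

Lemma 2 applies to $\mathcal B_{M_n}$ by (7), so Theorem 1 settles the case $I(X;Y)=\infty$. For finite MI, the preceding argument shows that it suffices to prove (18) for $\pi=\pi_n$ and every sufficiently large fixed $t$, now with $\varepsilon=\varepsilon_n(u)=u^{-2}+\beta(u)$. Put $m=\lceil\varepsilon n\rceil$, $L=\lfloor m/2\rfloor$ and $\eta=\eta(\varepsilon)$. Note that $m\ge n/(4\log^2n)$ for large $n$.

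Any $j$ leaves of a tree partition are also leaves of a tree partition with at most $(2d+1)j$ leaves. To see this, keep only the cuts that have selected leaves below both children. This produces $j$ boxes, each containing one selected leaf. At most $2d$ further cuts in each box isolate that leaf.

Suppose that $P_n(U_{\pi_n,u})\ge4m/n$. Then some collection of at most $j=\lceil4m/(32d+16)\rceil$ of its leaves already holds at least $4m$ points. The union of these leaves has $Q_n$-mass at most $e^{-u}$. It belongs to $\mathcal U(\mathcal B_L)$, because $(2d+1)j\le m/4+2d+1\le L$ for large $n$. By Proposition 2 and the Borel–Cantelli lemma, it remains to show that $c_m(\mathcal U(\mathcal B_L),\eta)\le\varepsilon^{3m}$.

Extend $m$ i.i.d. points with law $\mu$ to $N=m+\lceil m/\eta\rceil\le3m/\eta$ such points. Suppose that the first $m$ lie in a set $U$ of the class with $\mu(U)\le\eta$. With conditional probability at least $1/2$, this set contains at most $5m$ of the $N$ points. By (7), the class picks out at most $(16edN/L)^L\le(144ed/\eta)^{m/2}$ subsets of the $N$ points. A random permutation, as in Lemma 3, gives

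$$c_m(\mathcal U(\mathcal B_L),\eta)\le2(144ed/\eta)^{m/2}(5\eta)^m=2(3600\,e\,d\,\eta)^{m/2}.$$

This is at most $\varepsilon^{3m}$ once $\varepsilon$ is below a constant depending on $d$, which holds for all $u\ge t$ when $t$ is large. □

## Appendix V: Proofs of Theorem 3 and Corollary 1

Cut each axis at the points $j/r$ with $0\le j\le r$. Also cut it at those points $j/\lfloor\sqrt r\rfloor$ with $|j|\le r$ that lie outside $[0,1]$. The resulting product grid $\Gamma_r$ has at most $(5r)^d$ cells, and it divides the unit cube into $r^d$ equal cubes.

Let $r=r_n$ be the largest integer with $2(5r)^d\le\min(M_n,n)$. For the finitely many $n$ with $r_n=0$, use the trivial partition. Since $r_n\to\infty$, every scheme that refines $\Gamma_{r_n}$ satisfies (5) for all $P$, even without intersecting the cells with $S$. In what follows, the data are uniform on $[0,1]^d$.

### A. Failure of c.1

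This case is the familiar bias of an undersampled histogram; see [24]. Take $\pi_n=\Gamma_{r_n}$, whose growth function equals $1$. Along a subsequence, $r^d\ge cn$ for some $c>0$. The expected $Q$-mass of the cubes containing no sample point is then $(1-r^{-d})^n\ge e^{-2/c}$. On the other hand,

$$\mathbb E\sum_C|Q_n(C)-Q(C)|\le\sqrt{r^p/n}+\sqrt{r^q/n}\to0.$$

So the bounded variable $\sum_C|P_n(C)-Q_n(C)|$ does not tend to zero in probability. By Pinsker's inequality, neither does $\hat I_n(\pi_n)$.

### B. A Scheme That Isolates Part of the Sample

Let $1\le m\le n/2$. Let $\delta$ be half the smallest gap between the first coordinates $Y_1(1),\dots,Y_n(1)$. For each cell $A$ of the grid on $\mathbb R^p$, put

$$F_A=\bigcup_{i\le m:\ X_i\in A}\{y:|y(1)-Y_i(1)|\le\delta\},\qquad F=\bigcup_AA\times F_A.$$

Let $\pi_n$ split every cell $A\times B$ of $\Gamma_r$ into $A\times(B\cap F_A)$ and $A\times(B\setminus F_A)$. These are product cells, and there are at most $M_n$ of them.

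Take any $n$ points and order them first by their cell $A$ and then by $y(1)$. In this order, the points belonging to $F$ form at most $m$ runs. They are therefore determined by at most $2m$ positions at which membership changes. The grid is fixed, so (2) gives

$$\log\Delta_n^*(\mathcal A_n)\le nx\log(e/x)\qquad\text{whenever }2m/n\le x\le1. \tag{19}$$

Almost surely, $F_A$ contains exactly those $Y_i$ with $i\le m$ and $X_i\in A$. Thus

$$P_n(F)=\frac mn,\qquad Q_n(F)\le\frac mn\max_AP_{X,n}(A).$$

Since $nr^{-p}\ge n^{q/d}$, Chernoff's bound and the Borel–Cantelli lemma show that a.s. the maximum is eventually at most $2r^{-p}$. The set $F$ is a union of cells, so (3) gives

$$\hat I_n(\pi_n)\ge\frac mn\big(p\log r_n-\log2-1\big)\quad\text{a.s., for all large }n. \tag{20}$$

### C. Failure of c.2

We may assume that c.1 holds, so that $\log r_n\sim(\log M_n)/d$. For some $c>0$, we have $G_n\ge cn\log\log M_n/\log M_n$ along a subsequence. For large $n$ in this subsequence, use the scheme of Part B with

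$$m=\Big\lfloor\frac{cn}{3\log M_n}\Big\rfloor.$$

For all other $n$, use $\Gamma_{r_n}$.

Apply (19) with $x=2c/(3\log M_n)$. Its right side is $(2c/3+o(1))\,n\log\log M_n/\log M_n$, which is at most $G_n$ for large $n$ in the subsequence. Hence (6) holds. By (20), $\liminf\hat I_n(\pi_n)\ge cp/(3d)>0$ a.s. along the subsequence. This proves Theorem 3. □

### D. Proof of Corollary 1

For large $n$, use the scheme of Part B with $M_n=\lfloor n^{a/2}\rfloor$ and $m=\lfloor n/\sqrt{\log n}\rfloor$. By (19), $\log\Delta_n^*(\mathcal A_n)=o(n)$. Since $M_n=o(n)$ and the cells shrink, the conditions of [1, Theorem 1] hold. By (20), $\hat I_n(\pi_n)\to\infty$ a.s.

Each of the $r^d\le n^{a/2}$ cubes is split into two cells. One holds the points of the cube with index at most $m$, and the other holds the remaining points. Both counts are binomial with mean at least $mn^{-a/2}$. By Chernoff's bound and the Borel–Cantelli lemma, all these counts eventually exceed $n^{1-a}$ a.s. □
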